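# Convex Identified Sets without Constraint Qualifications: Sharp Average and Almost-Everywhere Rates for the Support Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Simoni obtain nearly parametric posterior rates for a convex identified set at parameter values where certain regularity conditions hold. We determine what remains when those conditions are dropped and accuracy is measured at almost every parameter value, or on average. We consider moment inequalities on a compact parameter space that are Lipschitz in a root-$n$ estimable reduced-form parameter and have a free intercept. The target is an $m$-dimensional projection of the identified set.

If only the identified sets are assumed convex, the Hausdorff rate is $n^{-1/(m+1)}$, and no prior or estimator achieves a faster rate throughout this class. For $m\ge2$ the lower bound comes from models with one inequality and one unknown normal mean. In these models the support function satisfies a Bernstein–von Mises theorem in every direction and at every parameter value.

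If the moment functions are convex, the worst-case integrated risk has exact order $n^{-1/2}(\log n)^{(m-1)/(m+1)}$. For $m\ge2$, a summability condition describes the rates that a single such model can force. The models that force them satisfy Liao and Simoni's regularity conditions at every interior parameter value. Consequently, their rate $\sqrt{\log n/n}$ bounds the integrated risk in all these convex models if and only if $m\le3$.

## 1 Introduction

In many moment inequality models the data identify a finite-dimensional parameter $\phi$, which in turn determines the identified set $\Theta(\phi)$. Since $\phi$ can be learned at the rate $n^{-1/2}$, one hopes that the same is true of $\Theta(\phi)$.

Liao and Simoni (2013, henceforth LS) study this question for convex identified sets. They prove that the posterior of the set contracts at the rate $\sqrt{\log n/n}$ in the Hausdorff distance (their Theorems 5.2 and 8.1). They also prove Bernstein–von Mises (BvM) theorems for its support function, in each direction and as a process (their Theorems 5.3 and 5.4). Their Section 5 assumes convex moment functions, constraint qualifications and a differentiable support function. Their Section 8 assumes an error bound instead. With interval examples they illustrate that the inference can remain valid as the set shrinks to a point. The published version, Liao and Simoni (2019), concentrates on smooth convex models.

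Such conditions involve the unknown parameter and are hard to check. A natural defence is that they should fail only at exceptional values of $\phi$. This defence is especially attractive to a Bayesian, who averages over $\phi$ in any case. We find out how much of it is correct. For a scalar target it is correct: convexity alone gives the parametric rate, almost everywhere and on average. For a target of dimension two or more there is a loss, which we compute and show to be unavoidable.

Existing rates for identified sets typically rest on conditions of the kind that LS use. Examples are Chernozhukov, Hong and Tamer (2007) and Kaido and Santos (2014). Kaido, Molinari and Stoye (2022) show that several assumptions in this literature essentially coincide with the Mangasarian–Fromovitz constraint qualification. Later Bayesian work includes Kline and Tamer (2016), Chen, Christensen and Tamer (2018), and Tamer and Walker (2026). Kitagawa et al. (2020) treat locally Lipschitz functions of $\phi$, for which normality can fail but the rate is still $n^{-1/2}$.

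Spingarn and Rockafellar (1979) and Bolte, Hochart and Pauwels (2018) show that constraint qualifications are generic in sufficiently smooth and in semialgebraic programs. Cho and Russell (2024) exploit genericity in linear moment models. These results do not bound the contribution of parameter values close to the exceptional ones. We know of no earlier work that gives the rates obtained here.

The closest mathematical antecedent is Bolte, Daniilidis, Ley and Mazet (2010); see also Bolte and Pauwels (2022). To show that a convex function can violate the Kurdyka–Łojasiewicz inequality, they construct nested planar convex sets whose successive Hausdorff distances are not summable. We borrow from them the idea of changing a body one small cap at a time. Our constructions are quantitatively optimal in every dimension, and we give matching upper bounds. The passage between convex functions and support functions that are concave in the level goes back to de Finetti and Fenchel (see Theorem 1 in Bolte and Pauwels 2022). The cap estimates that we use are familiar from the metric entropy of convex sets (Dudley 1974).

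Section 2 summarizes the results and Section 3 gives the setup. Section 4 treats convex identified sets, and Section 5 treats convex moment functions. Section 6 draws the consequences for two-sided confidence sets, and Section 7 concludes. All proofs are in the appendix.

## 2 Highlights of the Results

The table gives the worst-case Hausdorff rates for an $m$-dimensional target, under Assumptions 3.1 and 3.2 below.

| What is convex | Rate at almost every $\phi_0$ | Integrated risk |
|---|---|---|
| The identified sets | $n^{-1/(m+1)}$ | $n^{-1/(m+1)}$ |
| The moment functions | $n^{-1/2}$ (classical) | $n^{-1/2}(\log n)^{(m-1)/(m+1)}$ |

### Normality in every direction does not give a parametric rate

A convex set is determined by its support function, so it is tempting to study the set one direction at a time. Theorem 4.2 shows that this can be misleading when $m\ge2$. Every direction can have an asymptotically normal posterior at the scale $n^{-1/2}$, while the set is as hard to learn as convexity allows.

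### The cost of approaching point identification

With convex moment functions, the loss comes from parameter values at which the inequalities have little slack. Theorems 5.1 and 5.2 determine the total contribution of those values. In the extremal models the identified set shrinks to a point, and the conditions of LS hold at every parameter value before that limit is reached.

### Projection and subset inference

The upper bounds depend on the dimension of the target. They do not depend on the dimension of the structural parameter or on the number of inequalities. LS give computational reasons for working with low-dimensional projections, and our results add a statistical reason.

## 3 General Setup

### 3.1 The model

Let $\Theta\subset\mathbb R^d$ be a nonempty compact convex set contained in the ball of radius $R$ about the origin. Let $\Psi:\Theta\times\mathbb R^{d_\phi}\to\mathbb R^k$ be continuous. The identified set is
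$$\Theta(\phi)=\{\theta\in\Theta:\Psi(\theta,\phi)\le0\}.$$
The true value $\phi_0$ lies in a bounded open set $\Phi$.

**Assumption 3.1.** There are $L<\infty$ and $e\in\mathbb R^{d_\phi}$ such that, for all $\theta,\phi,\phi'$, all $t\in\mathbb R$ and all $i\le k$:

(i) $|\Psi_i(\theta,\phi)-\Psi_i(\theta,\phi')|\le L\|\phi-\phi'\|$;

(ii) $\Psi_i(\theta,\phi+te)=\Psi_i(\theta,\phi)-t$;

(iii) $\Theta(\phi)$ is convex, possibly empty.

Part (i) corresponds to Assumption 8.2 of LS. Part (ii) is the free intercept condition. It holds whenever each inequality contains its own additive reduced-form coefficient. Section 5 also uses the following assumption.

**Assumption 3.1\*.** Assumption 3.1 holds, and each $\Psi_i$ is convex in $\theta$.

**Example 3.1.** Three of the models in LS satisfy Assumption 3.1\*.

- For interval censoring, $\Psi=(\phi_1-\theta,\ \theta-\phi_2)$ and $e=(-1,1)$.
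- For interval regression, $\Psi=(\phi_1-\phi_2\theta,\ \phi_2\theta-\phi_3)$ and $e=(-\mathbf 1,0,\mathbf 1)$.
- For the Hansen–Jagannathan set, $\Psi=\phi_1\theta_1^2-2\phi_2\theta_1+\phi_3-\theta_2$ and $e=(0,0,-1)$. $\square$

Fix a linear map $\Pi:\mathbb R^d\to\mathbb R^m$ with orthonormal rows. The target is $K(\phi)=\Pi\Theta(\phi)$. Write $B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^m$. The support function of a set $K$ is $S_K(\nu)=\sup_{x\in K}\nu^Tx$, and we put $S_\phi=S_{K(\phi)}$.

Let $\mathcal K$ consist of the compact convex subsets of $RB$, including the empty set. For $1\le r\le\infty$ and nonempty $K,K'\in\mathcal K$, let
$$d_r(K,K')=\|S_K-S_{K'}\|_r ,$$
where the norm refers to the uniform probability measure on $\mathbb S$ (see Vitale 1985). Then $d_\infty$ is the Hausdorff distance. Setting $d_r(\emptyset,K)=2R$ for $K\neq\emptyset$ makes $d_r$ a metric on $\mathcal K$. All our rates involve the exponent
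$$\alpha=\frac1r+\Big(1-\frac1r\Big)\frac2{m+1}. \tag{3.1}$$
For the Hausdorff distance, $\alpha=2/(m+1)$. We have $\alpha<1$ exactly when $m\ge2$ and $r>1$.

### 3.2 The posterior and its risk

For each $\phi_0\in\Phi$, let $P_{\phi_0}$ be a distribution of the data $D_n$ with reduced-form parameter $\phi_0$. Its infinite-dimensional part may depend on $\phi_0$ in any measurable way.

**Assumption 3.2.** For some $\sigma<\infty$, all $n$ and all $\phi_0\in\Phi$, the posterior of $\phi$ satisfies
$$E_{\phi_0}E\big[\|\phi-\phi_0\|^2\mid D_n\big]\le\sigma^2/n .$$

Suppose, for instance, that the data are i.i.d. from $F$, that $\phi=\int g\,dF$, and that $F$ has a Dirichlet process prior with mass $\nu_0$ and base distribution $Q_0$. Let $\bar F=(\nu_0Q_0+nF_n)/(\nu_0+n)$, where $F_n$ is the empirical distribution. The posterior of $\phi$ has mean $\int g\,d\bar F$ and covariance $\mathrm{Cov}_{\bar F}(g)/(\nu_0+n+1)$. So Assumption 3.2 holds if the second moments of $g$ are bounded under $Q_0$ and under the sampling distributions.

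The pointwise and integrated risks of the posterior are
$$\ell_n(\phi_0)=E_{\phi_0}E\big[d_r(K(\phi),K(\phi_0))\mid D_n\big],\qquad \mathcal R_n=\int_\Phi\ell_n(\phi_0)\,d\phi_0 .$$
A bound on $\mathcal R_n$ also bounds the risk averaged against any bounded density on $\Phi$. We do not take a supremum over $\phi_0$, because the assumptions allow $K(\phi)$ to jump.

Let $M\ge1$ bound the oscillation of $\theta\mapsto\max_i\Psi_i(\theta,\phi)$ over $\Theta$, for all $\phi\in\Phi$. The letters $c$ and $C$ denote positive constants that may change from line to line. In upper bounds they depend only on $m,r,R,L,M,\sigma,e$ and $\Phi$. In lower bounds they depend only on $m$ and $r$.

### 3.3 Location models

All our lower bounds use models of the form
$$\Psi(\theta,\phi)=\psi(\theta)-\phi,\qquad X_1,\dots,X_n\ \text{i.i.d.}\ N(\phi_0,1),\qquad \Phi=(0,1),$$
where $\psi$ is known, $d=m$, $\Pi$ is the identity and $\Theta=4B$. We call these *location models*. They satisfy Assumption 3.1(i)–(ii) with $L=e=1$. The flat prior satisfies Assumption 3.2 with $\sigma^2=2$. Our examples have $M\le16$, so the constants in the upper bounds are the same for all of them.

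An *estimator* $\hat K_n$ is a $\mathcal K$-valued measurable function of the data and of an independent random variable. Its integrated risk is
$$\mathcal R_n(\hat K_n)=\int_\Phi E_{\phi_0}\,d_r(\hat K_n,K(\phi_0))\,d\phi_0 .$$
A posterior draw is an estimator, so the lower bounds cover all priors, including priors that depend on $n$. They also apply to any semiparametric model that contains the normal location family.

## 4 Rates for Convex Identified Sets

### 4.1 The upper bound

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2,*
$$\limsup_{n\to\infty}\,n^{\alpha/2}\ell_n(\phi_0)<\infty\quad\text{for almost every }\phi_0\in\Phi,$$
*and $\mathcal R_n\le Cn^{-\alpha/2}$ for all $n$.*

The theorem needs no smoothness in $\theta$, no Slater condition and no error bound. The reason is that the sets $K(\phi+te)$ increase with $t$. A convex set cannot grow by $\delta$ in the Hausdorff distance unless the volume of a fixed neighbourhood of it grows by at least $c\delta^{(m+1)/2}$. The total volume available is bounded.

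### 4.2 The lower bound

Let $\epsilon_n^*=n^{-\alpha/2}(\log n)^{-(m+3)\alpha}$. In a location model, call a prior *standard* if, at every $\phi_0\in(0,1)$, the posterior of $\sqrt n(\phi-\bar X)$ converges to $N(0,1)$ in total variation, in probability. The flat prior is standard.

**Theorem 4.2.** *Let $m\ge2$, and let $\epsilon_n>0$ satisfy $\liminf_n n^{\alpha/2}\epsilon_n=0$. There is a location model satisfying Assumption 3.1, with $\psi$ 1-Lipschitz, that has the following properties.*

*(i) For $\phi\in[0,1]$, both $S_\phi-\frac12$ and $3-S_\phi$ are support functions. In particular, $\Theta(\phi)$ is strictly convex and has no corners.*

*(ii) For every $\nu\in\mathbb S$, the map $\phi\mapsto S_\phi(\nu)$ is infinitely differentiable on $(0,1)$, with derivative $\lambda(\nu,\phi)\ge1$. Under a standard prior, for every $\nu$ and every $\phi_0\in(0,1)$, with $\lambda=\lambda(\nu,\phi_0)$,*
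$$\Big\|P_{\sqrt n(S_\phi(\nu)-S_{\phi_0}(\nu))\mid D_n}-N\big(\lambda\sqrt n(\bar X-\phi_0),\lambda^2\big)\Big\|_{TV}\to^p0 .$$

*(iii) Every sequence of estimators satisfies*
$$\liminf_{n\to\infty}P_{\phi_0}\big(d_r(\hat K_n,\Theta(\phi_0))\le\epsilon_n\big)=0\quad\text{for almost every }\phi_0\in(0,1),$$
*and*
$$\lim_{n\to\infty}\int_0^1P_{\phi_0}\big(d_r(\hat K_n,\Theta(\phi_0))\le\epsilon_n^*\big)\,d\phi_0=0 .$$

*(iv) Under a standard prior, at every $\phi_0\in(0,1)$,*
$$\sup_{K\in\mathcal K}P\big(d_r(\Theta(\phi),K)\le\epsilon_n^*\mid D_n\big)\to^p0 .$$

*Moreover, for each $n$ there is a location model satisfying Assumption 3.1, (i) and (ii) in which every estimator has $\mathcal R_n(\hat K_n)\ge cn^{-\alpha/2}$.*

Thus, for $m\ge2$, a sequence $\epsilon_n$ is an almost-everywhere Hausdorff rate for all models satisfying Assumptions 3.1 and 3.2 if and only if $\liminf_n n^{1/(m+1)}\epsilon_n>0$. For a planar identified set the rate is $n^{-1/3}$, even though the only unknown is a normal mean.

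**Remark 4.1.** Part (ii) is the conclusion of Theorem 5.3 of LS. By part (iv), the conclusions of their Theorems 5.2, 5.4 and 8.1 fail in the same model at every $\phi_0$. Indeed, the posterior of $\sqrt n(S_\phi-S_{\phi_0})$ is not tight in $L^r(\mathbb S)$ when $r>1$. There is no conflict with LS, whose hypotheses exclude this model. The example shows that those hypotheses cannot be replaced by convexity of the sets together with regularity in each direction.

**Remark 4.2.** The critical value of the LS credible set is a posterior quantile of $\sqrt n\sup_\nu|S_\phi(\nu)-S_{\hat\phi}(\nu)|$. Take $r=\infty$, a standard prior and $\hat\phi=\bar X$ in Theorem 4.2. If the supremum is computed over any fixed finite set of directions, part (ii) shows that this quantile is bounded in probability. By part (iv), the exact quantile diverges polynomially.

## 5 Rates for Convex Moment Functions

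Under Assumption 3.1\*, Slater's condition holds at almost every $\phi_0$ for which $\Theta(\phi_0)$ is nonempty. At those points the rate is $n^{-1/2}$, by the classical error bound of Robinson (1975). The constant in this rate can blow up as the slack in Slater's condition vanishes, so the integrated risk needs a separate analysis. For $n\ge4$, let $J_n=\lfloor\log_4n\rfloor$.

### 5.1 The upper bound

**Theorem 5.1.** *Under Assumptions 3.1\* and 3.2,*
$$\mathcal R_n\le Cn^{-1/2}(\log n)^{1-\alpha}\qquad\text{for all }n\ge4 .$$
*If $\alpha<1$, there is also a sequence, depending on the model, such that*
$$a_1\ge a_2\ge\dots\ge0,\qquad\sum_ja_j^{1/\alpha}\le1, \tag{5.1}$$
*and $\mathcal R_n\le C\,J_na_{J_n}/\sqrt n$ for all $n\ge4$.*

### 5.2 The lower bound

Call a location model *regular* if it has the following properties.

- The function $\psi$ is strictly convex and continuously differentiable, with minimum $\psi(0)=0$.
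- The set $\Theta(1)$ lies in the interior of $\Theta$.
- The Lagrange multiplier and the unique solution of $\max\{\nu^T\theta:\psi(\theta)\le\phi\}$ are locally Lipschitz in $\phi\in(0,1)$, uniformly in $\nu\in\mathbb S$.

In a regular model, $\theta=0$ is a Slater point for every $\phi>0$, the active gradient is nonzero, and $\nabla_\phi\Psi$ is constant. Hence Assumptions 5.1–5.6 of LS hold at every $\phi_0\in(0,1)$. The identified set shrinks to the point $\Theta(0)=\{0\}$ as $\phi\downarrow0$.

**Theorem 5.2.** *Let $m\ge2$. For every sequence satisfying (5.1) there is a regular location model in which every estimator has*
$$\mathcal R_n(\hat K_n)\ge c\,J_na_{J_n}/\sqrt n\qquad\text{for all }n\ge4 .$$

When $\alpha<1$, the two theorems are converses of each other. Every convex model has risk bounded by a sequence of the stated form, and every such sequence is forced by some regular model.

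**Corollary 5.1.** *Consider Hausdorff loss, and models satisfying Assumptions 3.1\* and 3.2.*

*(i) For $m\ge2$ and each $n\ge4$, the bound $Cn^{-1/2}(\log n)^{(m-1)/(m+1)}$ is attained up to a constant in a regular location model, whatever the estimator.*

*(ii) Let $m\ge2$. There is a single model in which all sequences of estimators satisfy*
$$\liminf_{n\to\infty}\frac{\sqrt n\,(\log\log n)^{b}}{(\log n)^{(m-1)/(m+1)}}\,\mathcal R_n(\hat K_n)>0$$
*if and only if $b>2/(m+1)$. That model can be taken regular.*

*(iii) If $m\le3$, then $\mathcal R_n=o(\sqrt{\log n/n})$ in every model. If $m\ge4$, there is a regular location model in which $\mathcal R_n(\hat K_n)/\sqrt{\log n/n}\to\infty$ for all sequences of estimators.*

For $m=1$ the upper bounds equal $Cn^{-1/2}$. This order cannot be improved, as Lemma A.2 shows with $\psi(\theta)=|\theta|$.

**Remark 5.1.** LS note that the logarithm in their pointwise rate disappears when the posterior of $\phi$ contracts at the rate $n^{-1/2}$. The logarithm in Corollary 5.1 has a geometric source and cannot be removed. Each of the $J_n$ dyadic ranges of slack between $n^{-1/2}$ and $1$ contributes to the risk. For an interval these contributions telescope. In higher dimensions, different ranges can move different parts of the boundary. The interval examples in Section 9 of LS therefore cannot display the effect.

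## 6 Two-sided Confidence Sets

LS seek random sets $A^-\subset A^+$ that enclose the identified set from both sides. Our rates also govern the gap between such sets. Fix $\tau\in(0,1)$. Call a pair of estimators $(A^-,A^+)$ *honest* if
$$P_{\phi_0}\big(A^-\subset K(\phi_0)\subset A^+\big)\ge1-\tau\quad\text{for all }\phi_0\in\Phi .$$
Its integrated gap is $\int_\Phi E_{\phi_0}\,d_r(A^-,A^+)\,d\phi_0$.

**Corollary 6.1.** *In this statement the constants may also depend on $\tau$.*

*(i) Let $\hat\phi$ be the posterior mean and $s_n=L\sigma/\sqrt{\tau n}$. Under Assumptions 3.1 and 3.2, the pair $A^\pm=K(\hat\phi\pm s_ne)$ is honest, and its integrated gap is at most $Cn^{-\alpha/2}$. Under Assumption 3.1\* the gap also satisfies the bounds of Theorem 5.1.*

*(ii) The lower bounds on integrated risk in Theorems 4.2 and 5.2 hold for the integrated gap of every honest pair.*

## 7 Conclusion

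With a free intercept, averaging over the reduced-form parameter removes the need for constraint qualifications when the target is scalar. For higher-dimensional targets the worst-case loss is polynomial if only the sets are convex, and logarithmic if the moment functions are convex. Any posterior satisfying Assumption 3.2 attains the optimal worst-case orders, so a different prior cannot avoid these losses.

Our examples are built to be extremal, and we do not claim that the applications in Example 3.1 have slow rates. One gap also remains. In Section 4, the lower bound that holds in a single model for all large $n$ is smaller than the upper bound by a power of $\log n$. We have not determined the best such power.

## Appendix

## A Three Lemmas

For nonempty $K\in\mathcal K$ let
$$V(K)=\mathrm{vol}(K+2RB)+\int_{\mathbb S}S_K ,$$
and let $V(\emptyset)=0$. Both terms are nonnegative and increase with $K$, and $V\le C$.

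**Lemma A.1.** *If $K\subset K'$ belong to $\mathcal K$, then $d_r(K,K')\le C\,(V(K')-V(K))^\alpha$.*

*Proof.* If $K=\emptyset\neq K'$, the claim follows from $V(K')\ge\mathrm{vol}(2RB)$. So suppose that $K$ is nonempty, and let $\delta=d_\infty(K,K')\le2R$.

Choose $\nu\in\mathbb S$ and $x\in K'$ with $\nu^Tx=S_K(\nu)+\delta$. The set $K+2RB$ lies in the half-space $\{y:\nu^Ty\le S_K(\nu)+2R\}$. The ball $x+2RB\subset K'+2RB$ has a cap of height $\delta$ outside this half-space. The cap contains a cone of height $\delta$ whose base has radius $\sqrt{4R\delta-\delta^2}\ge\sqrt{2R\delta}$. Hence
$$\delta^{(m+1)/2}\le C\,(V(K')-V(K)).$$
Also $d_1(K,K')=\int(S_{K'}-S_K)\le V(K')-V(K)$. The result follows from $d_r\le d_1^{1/r}d_\infty^{1-1/r}$ and (3.1). $\square$

The second lemma is a standard testing bound.

**Lemma A.2.** *Consider a location model, an interval $I\subset[0,1]$ with $|I|\ge n^{-1/2}$, and numbers $\gamma,\Delta>0$. Suppose that $d_r(\Theta(t),\Theta(t'))\ge2\Delta$ whenever $t,t'\in I$ and $|t-t'|\ge\gamma/\sqrt n$. Then every estimator satisfies*
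$$\int_IP_t\big(d_r(\hat K_n,\Theta(t))<\Delta\big)\,dt\le2\gamma|I| .$$
*In particular, if $\gamma=1/4$, then $\int_IE_t\,d_r(\hat K_n,\Theta(t))\,dt\ge\Delta|I|/2$.*

*Proof.* By the triangle inequality, the set $\{t\in I:d_r(\hat K_n,\Theta(t))<\Delta\}$ always has diameter at most $\gamma/\sqrt n$. Let $p_t$ be the density of the sample. By Fubini's theorem, the first integral is at most $\gamma n^{-1/2}\int\sup_{t\in I}p_t(x)\,dx$. Since $\bar X\sim N(t,1/n)$ is sufficient,
$$\int\sup_{t\in I}p_t(x)\,dx=1+|I|\sqrt{n/(2\pi)}\le2|I|\sqrt n .$$
This gives the first claim, and the second follows from Markov's inequality. $\square$

Now let $m\ge2$. Extend a function $u$ on $\mathbb S$ to be positively homogeneous of degree one. Let $\|u\|_{C^2}$ be the maximum over $\mathbb S$ of $|u|$, $\|\nabla u\|$ and the operator norm of $\nabla^2u$. At $\nu\in\mathbb S$, the Hessian of the Euclidean norm is $I-\nu\nu^T$, and $\nabla^2u(\nu)\nu=0$. A finite, positively homogeneous convex function is a support function. Therefore
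$$\|u\|_{C^2}\le s\quad\Longrightarrow\quad s+u\text{ is a support function on }\mathbb S. \tag{A.1}$$
By the cap of radius $\rho$ about $\nu_0$ we mean $\{\nu\in\mathbb S:\|\nu-\nu_0\|\le\rho\}$.

**Lemma A.3.** *Let $m\ge2$, $\nu_0\in\mathbb S$ and $0<\delta\le\rho\le1$. There are smooth functions $b_1,\dots,b_N\ge0$ on $\mathbb S$, supported in the cap of radius $3\rho$ about $\nu_0$, such that:*

*(a) $c(\rho/\delta)^{m-1}\le N\le C(\rho/\delta)^{m-1}$;*

*(b) $\|b_i\|_r\ge c\,\delta^{(m+1)\alpha}$ for every $i$;*

*(c) $\|\sum_iz_ib_i\|_{C^2}\le C$ whenever all $|z_i|\le1$;*

*(d) $\|\sum_ib_i\|_{C^2}\le C\delta^2/\rho^2$.*

We call such a list a *round*. By (d), a completed round changes the curvature very little.

*Proof.* Take a maximal $\delta$-separated subset $\nu_1,\dots,\nu_N$ of the cap of radius $\rho$ about $\nu_0$. Comparison of surface areas gives (a). Extend it to a maximal $\delta$-separated subset $\nu_1,\dots,\nu_{N'}$ of $\mathbb S$.

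Fix a smooth $\xi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Put
$$\xi_i(\nu)=\xi\Big(\frac{\|\nu-\nu_i\|}\delta\Big),\qquad\chi_i=\frac{\xi_i}{\sum_{l=1}^{N'}\xi_l},\qquad\zeta(\nu)=\xi\Big(\frac{\|\nu-\nu_0\|}\rho\Big).$$
By maximality, $\sum_l\xi_l\ge1$. By separation, each point lies in the supports of at most $C$ of the $\xi_l$. So for $s\le2$, the derivatives of order $s$ of $\chi_i$ are bounded by $C\delta^{-s}$. Those of $\zeta$ are bounded by $C\rho^{-s}$.

Define
$$b_i=\delta^2\zeta\chi_i\quad(i<N),\qquad b_N=\delta^2\zeta\sum_{l\ge N}\chi_l .$$
The derivative bounds and the bounded overlap give (c). The identity $\sum_ib_i=\delta^2\zeta$ gives (d).

For $i\le N$, we have $\zeta=1$ and $\chi_i\ge c$ on the cap of radius $\delta$ about $\nu_i$. This cap has measure at least $c\delta^{m-1}$. Hence $\|b_i\|_r\ge c\delta^{2+(m-1)/r}$, and $2+(m-1)/r=(m+1)\alpha$. $\square$

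## B Proofs of the Upper Bounds

### B.1 Reduction to a nested family

The map $\phi\mapsto S_\phi(\nu)$ is upper semicontinuous, with value $-\infty$ when $K(\phi)$ is empty. It follows that the functions integrated below are measurable. Let
$$\omega(\phi_0,\epsilon)=d_r\big(K(\phi_0-\epsilon e),K(\phi_0+\epsilon e)\big).$$
Suppose that $L\|\phi-\phi_0\|\le\epsilon$. By Assumption 3.1(i)–(ii),
$$K(\phi_0-\epsilon e)\subset K(\phi)\subset K(\phi_0+\epsilon e). \tag{B.1}$$
The set $K(\phi_0)$ satisfies the same inclusions, so $d_r(K(\phi),K(\phi_0))\le\omega(\phi_0,\epsilon)$.

By Assumption 3.2, the event $L\sqrt n\|\phi-\phi_0\|>2^{j-1}$ has probability at most $C4^{-j}$ under the joint law of the data and a posterior draw. Consequently
$$\ell_n(\phi_0)\le C\sum_{j\ge0}4^{-j}\,\omega(\phi_0,2^j/\sqrt n). \tag{B.2}$$

Let $Y$ be the orthogonal projection of $\Phi$ onto $e^\perp$. If $d_\phi=1$, then $Y$ is a point and carries unit mass. For $y\in Y$ put
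$$\psi_y(\theta)=\max_i\Psi_i(\theta,y),\qquad t_y=\min_\Theta\psi_y ,$$
and
$$K_t=K\big(y+(t_y+t)e\big)=\Pi\{\theta\in\Theta:\psi_y(\theta)-t_y\le t\}.$$
The sets $K_t$ increase with $t$. They are empty for $t<0$, nonempty for $t\ge0$, and constant for $t\ge M$. Define
$$\Omega_y(\epsilon)=\int_{\mathbb R}d_r(K_{t-\epsilon},K_{t+\epsilon})\,dt .$$
The triangle inequality gives $\Omega_y(2\epsilon)\le2\Omega_y(\epsilon)$. Integrating (B.2) along the lines parallel to $e$, we obtain
$$\mathcal R_n\le C\int_Y\Omega_y(n^{-1/2})\,dy. \tag{B.3}$$

### B.2 Proof of Theorem 4.1

Fix $y$, and let $v(t)=V(K_t)$. This function is bounded and nondecreasing. By Lemma A.1,
$$d_r(K_{t-\epsilon},K_{t+\epsilon})\le C\big(v(t+\epsilon)-v(t-\epsilon)\big)^\alpha. \tag{B.4}$$

A monotone function has a finite derivative almost everywhere. So by Fubini's theorem, $\omega(\phi_0,\epsilon)=O(\epsilon^\alpha)$ as $\epsilon\downarrow0$ for almost every $\phi_0$. Since $\omega\le2R$, at such a point there is a finite $C(\phi_0)$ with
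$$d_r(K(\phi),K(\phi_0))\le C(\phi_0)\|\phi-\phi_0\|^\alpha\quad\text{for all }\phi .$$
Jensen's inequality and Assumption 3.2 give the first assertion.

Now let $\epsilon\le1$. The left side of (B.4) vanishes outside $[-1,M+1]$, and
$$\int_{\mathbb R}\big(v(t+\epsilon)-v(t-\epsilon)\big)\,dt=2\epsilon\,v(M).$$
Hölder's inequality gives $\Omega_y(\epsilon)\le C\epsilon^\alpha$. The second assertion follows from (B.3). $\square$

### B.3 Proof of Theorem 5.1

Now $\psi_y$ is convex. Hence $uK_t+(1-u)K_{t'}\subset K_{ut+(1-u)t'}$ for $t,t'\ge0$ and $u\in[0,1]$. So $h_t(\nu)=S_{K_t}(\nu)$ is concave and nondecreasing in $t\ge0$.

For $i\ge0$, let $s_i=M2^{-i}$ and $x_i(y)=d_r(K_{s_{i+1}},K_{s_i})$. The increments of $V$ telescope, so Lemma A.1 gives
$$\sum_{i\ge0}x_i(y)^{1/\alpha}\le C. \tag{B.5}$$

Let $\epsilon=n^{-1/2}$, and let $I$ be the largest index with $s_I\ge\epsilon$. If $i\le I$ and $t\in[2s_i,4s_i]$, then $t-\epsilon\ge s_i$. By concavity, pointwise on $\mathbb S$,
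$$0\le h_{t+\epsilon}-h_{t-\epsilon}\le2\epsilon\,\frac{h_{s_i}-h_{s_{i+1}}}{s_{i+1}} .$$
So the interval $[2s_i,4s_i]$ contributes at most $8\epsilon x_i(y)$ to $\Omega_y(\epsilon)$.

These intervals cover $[4\epsilon,4M]$. The interval $[-\epsilon,4\epsilon]$ contributes at most $10R\epsilon$, and the integrand vanishes elsewhere. Therefore
$$\Omega_y(\epsilon)\le10R\epsilon+8\epsilon\sum_{i=0}^Ix_i(y).$$

Put $A_i=\int_Yx_i(y)\,dy$. By (B.5) and Jensen's inequality, $\sum_iA_i^{1/\alpha}\le C$. Since $I\le J_n+C$ and each $A_i\le C$, (B.3) yields
$$\sqrt n\,\mathcal R_n\le C\Big(1+\sum_{i=1}^{J_n}A_i\Big). \tag{B.6}$$
By Hölder's inequality the right side is at most $CJ_n^{1-\alpha}$. This proves the first assertion.

Suppose that $p=1/\alpha>1$. Let $A_1^*\ge A_2^*\ge\cdots$ be the nonincreasing rearrangement of $(A_i)_{i\ge1}$, and put
$$\tilde a_j=\frac1j\Big(1+\sum_{i\le j}A_i^*\Big).$$
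This sequence is nonincreasing, and (B.6) gives $\mathcal R_n\le CJ_n\tilde a_{J_n}/\sqrt n$. Hardy's inequality states that, for $z_i\ge0$,
$$\sum_j\Big(\frac1j\sum_{i\le j}z_i\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_iz_i^p .$$
It shows that $\sum_j\tilde a_j^p\le C$. Dividing $\tilde a$ by a constant gives a sequence satisfying (5.1). $\square$

## C Proof of Theorem 4.2

**Step 1: construction.** Let $\rho_1,\rho_2,\ldots$ be positive numbers with $\sum_j\rho_j\le1/10$, to be chosen in Step 4. A cap of radius $3\rho_j$ has angular radius less than $5\rho_j$. We can therefore place disjoint caps $U_j$ of radii $3\rho_j$ along a great circle.

Apply Lemma A.3 in $U_j$ with $\rho=\rho_j$ and $\delta=2^{-j}\rho_j$. Repeat the resulting round $4^j$ times. This gives a list $b_{j,1},\dots,b_{j,Q_j}$ with
$$Q_j\ge c_0\,2^{j(m+1)},\qquad\|b_{j,i}\|_r\ge c\,(2^{-j}\rho_j)^{(m+1)\alpha}, \tag{C.1}$$
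where $c_0>0$ depends only on $m$. An initial segment of the list consists of at most $4^j$ complete rounds and one partial round. By parts (c) and (d) of Lemma A.3, its sum has $C^2$ norm at most a constant $C_1$ that depends only on $m$.

Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\ge-1$ define
$$u_t=\frac1{2C_1}\sum_{j\ge1}\sum_{i=1}^{Q_j}\beta(Q_jt-i+1)\,b_{j,i},\qquad h_t=1+t+u_t .$$
As $t$ runs from $0$ to $1$, the functions in the $j$th list are switched on one after another.

For each $j$, the inner sum is a convex combination of two consecutive initial sums. The caps are disjoint, so every truncation of the outer sum defining $u_t$ has $C^2$ norm at most $1/2$. By (A.1) and a pointwise limit, $\frac12+u_t$ and $\frac12-u_t$ are support functions. Also $u_t=0$ for $t\le0$. Hence, for every $t\ge-1$, $h_t$ is the support function of a compact convex set $K_t$. We have $K_{-1}=\{0\}$ and $K_t\subset4B$ for $t\le2$.

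For a fixed $\nu$, at most one value of $j$ contributes to $u_t(\nu)$. So $t\mapsto h_t(\nu)$ is smooth, with derivative at least $1$. In particular, $K_t+sB\subset K_{t+s}$ for $s\ge0$. Define
$$\psi(\theta)=\min\{t\ge-1:\theta\in K_t\}.$$
The minimum exists because each $h_t(\nu)$ is continuous in $t$. The function $\psi$ is 1-Lipschitz, takes values in $[-1,3]$ on $\Theta$, and satisfies $\{\psi\le t\}=K_t$. The corresponding location model satisfies Assumption 3.1, and $\Theta(t)=K_t$ for $-1\le t\le2$.

**Step 2: parts (i) and (ii).** For $t\in[0,1]$,
$$h_t-\tfrac12=t+(\tfrac12+u_t),\qquad3-h_t=(\tfrac32-t)+(\tfrac12-u_t).$$
Both are sums of support functions. So $K_t$ has a ball as a Minkowski summand and is itself a summand of a ball. This proves (i).

The smoothness in (ii) was shown in Step 1. Fix $\nu$ and $\phi_0$, and put
$$f_n(z)=\sqrt n\,\big(h_{\phi_0+z/\sqrt n}(\nu)-h_{\phi_0}(\nu)\big).$$
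The maps $f_n$ are strictly increasing. They converge to $z\mapsto\lambda z$, together with their first derivatives, uniformly on compact sets.

Let $z_n\to z$. By the change of variables formula, the density of the image of $N(z_n,1)$ under $f_n$ converges pointwise to that of $N(\lambda z,\lambda^2)$. By Scheffé's lemma the convergence holds in total variation. So the total variation distance between the image of $N(z,1)$ and $N(\lambda z,\lambda^2)$ tends to zero uniformly for bounded $z$.

The sequence $\sqrt n(\bar X-\phi_0)$ is tight, and the posterior probability of $\phi\notin[0,1]$ tends to zero. Applying a measurable map cannot increase total variation distance. Part (ii) follows.

**Step 3: separation.** Suppose that $t,t'\in[0,1]$ and $t'-t\ge2/Q_j$. Then $[t,t']$ contains an interval $[(i-1)/Q_j,\,i/Q_j]$. Every term of $h_t$ is nondecreasing in $t$, so
$$h_{t'}-h_t\ge b_{j,i}/(2C_1).$$

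For $\gamma\in(0,1]$, let $j(n,\gamma)$ be the least $j\ge1$ with $c_02^{j(m+1)}\ge2\sqrt n/\gamma$. For this $j$ we have
$$2/Q_j\le\gamma/\sqrt n,\qquad2^{-j(m+1)}\ge c\gamma/\sqrt n,\qquad j\le C\log(2n/\gamma).$$
By (C.1),
$$d_r(K_t,K_{t'})\ge c\Big(\frac{\gamma\,\rho_{j(n,\gamma)}^{\,m+1}}{\sqrt n}\Big)^{\alpha}\quad\text{whenever }t,t'\in[0,1]\text{ and }|t-t'|\ge\frac\gamma{\sqrt n}. \tag{C.2}$$

**Step 4: choice of the radii.** Choose $n_1<n_2<\cdots$ with $n_l^{\alpha/2}\epsilon_{n_l}\le l^{-2m-4}$. Put
$$\rho_j=c_1\Big(j^{-(m+2)/(m+1)}+\sum_{l:\ j(n_l,1/l)=j}l^{-2}\Big),$$
where $c_1$ depends only on $m$ and is small enough that $\sum_j\rho_j\le1/10$.

First take $n=n_l$ and $\gamma=1/l$. Since $\alpha\le1$, the bound in (C.2) is at least $c\,l^{-2m-3}n_l^{-\alpha/2}$. This exceeds $4\epsilon_{n_l}$ for large $l$. Lemma A.2 then gives
$$\int_0^1P_t\big(d_r(\hat K_{n_l},K_t)\le\epsilon_{n_l}\big)\,dt\le2/l .$$
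Fatou's lemma proves the first assertion of (iii).

Next take any large $n$ and $\gamma_n=(\log n)^{-1/2}$. The bound in (C.2) is at least $c\,n^{-\alpha/2}(\log n)^{-(m+5/2)\alpha}$, which eventually exceeds $4\epsilon_n^*$. Lemma A.2 bounds the integral in (iii) by $2\gamma_n$, which tends to zero.

The same separation shows that, for every $K$, the set $\{t\in[0,1]:d_r(K_t,K)\le\epsilon_n^*\}$ has diameter at most $\gamma_n/\sqrt n$. Its probability under $N(\bar X,1/n)$ is at most $\gamma_n$. The probability of the complement of $[0,1]$ tends to zero in probability. This proves (iv).

Finally, fix $n$. Choose the radii instead so that $\rho_{j(n,1/4)}=1/20$ and $\sum_j\rho_j\le1/10$. Steps 1–3 still apply. Then (C.2) and Lemma A.2, with $\gamma=1/4$, give $\mathcal R_n(\hat K_n)\ge cn^{-\alpha/2}$. $\square$

## D Proof of Theorem 5.2

We first build nested convex sets that shrink to a point, with successive distances at least $ca_i$. We then interpolate them by the sublevel sets of a convex function.

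**Step 1: an auxiliary sequence.** Let $v_i=a_i^{1/\alpha}$. By dominated convergence, there are $\eta_l>0$ with $\sum_i\min(v_i,\eta_l)\le2^{-l}$. Define
$$w_i=\min\Big\{1,\ v_i+\sum_{l\ge1}\min(v_i,\eta_l)+i^{-(m+1)/(m-1)}\Big\}.$$
This sequence is nonincreasing, and
$$\sum_iw_i\le C,\qquad w_i\ge\max\{v_i,\,i^{-(m+1)/(m-1)}\}.$$
For each $l$ we have $w_i\ge lv_i$ when $i$ is large, so $v_i/w_i\to0$. Hence the numbers $\kappa_i=\sup_{j\ge i}(v_j/w_j)^\alpha$ lie in $[0,1]$, decrease to zero, and satisfy
$$\kappa_iw_i^\alpha\ge a_i. \tag{D.1}$$

**Step 2: nested sets with prescribed distances.** We build a list $b_1,b_2,\dots$ out of consecutive rounds, starting at the index $i_1=1$. The round starting at $i_l$ is given by Lemma A.3 with $\rho=1$ and $\delta_l=w_{i_l}^{1/(m+1)}$. If it has $N_l$ members, the next round starts at $i_{l+1}=i_l+N_l$. By Lemma A.3(b) and the monotonicity of $w$,
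$$\|b_i\|_r\ge c\,w_i^\alpha\quad\text{for all }i. \tag{D.2}$$

We have $\delta_l\ge i_l^{-1/(m-1)}$, so $N_l\le Ci_l$. Thus $i_{l+1}\le qi_l$ for an integer $q$ that depends only on $m$. It follows that $w_{i_l}\le w_{\lceil i/q\rceil}$ for $i_l\le i<i_{l+1}$. Since $\delta_l^2=\delta_l^{1-m}w_{i_l}\le CN_lw_{i_l}$,
$$\sum_l\delta_l^2\le C\sum_iw_{\lceil i/q\rceil}=Cq\sum_iw_i\le C .$$

The tail $T_i=\sum_{j\ge i}b_j$ consists of one partial round followed by complete rounds. By Lemma A.3(c)–(d), the series converges in $C^2$ when it is grouped by rounds, and $\|T_i\|_{C^2}\le C_2$ for a constant $C_2$. By (A.1),
$$H_i=\kappa_i\,(1+T_i/C_2)$$
is a nonnegative support function. It satisfies $\|H_i\|_{C^2}\le2\kappa_i\to0$.

Let $G_i=H_i-H_{i+1}$. Then $G_i\ge\kappa_ib_i/C_2\ge0$. By (D.1) and (D.2),
$$\|G_i\|_r\ge c\,a_i. \tag{D.3}$$

**Step 3: concave interpolation.** For $t\ge0$ and $i\ge1$, let $g_i(t)=t/(t+2^{-i})$, and let $g_0=0$. Define
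$$h_t=\sqrt t+\sum_{i\ge1}g_i(t)\,G_i=\sqrt t+\sum_{i\ge1}\big(g_i(t)-g_{i-1}(t)\big)H_i .$$
The two expressions agree by summation by parts.

In the second expression the weights are nonnegative and sum to at most $1$. So $h_t$ is the support function of a convex set $K_t$ that has $\sqrt t\,B$ as a Minkowski summand, and $\sqrt t\le h_t\le\sqrt t+2$. In particular $K_0=\{0\}$, since $h_0=0$, and $K_1\subset3B$.

The first series converges uniformly in $(t,\nu)$, because its tail from $i$ is at most $H_i$. So $h_t(\nu)$ is jointly continuous. It is strictly increasing and strictly concave in $t$.

We can also write $h_t=\sqrt t+H_1-\sum_i(1-g_i(t))G_i$. On compact subsets of $(0,\infty)$, the function $1-g_i$ and each of its derivatives are $O(2^{-i})$. Since $\|G_i\|_{C^2}\le4$, the map $t\mapsto h_t$ is smooth from $(0,\infty)$ into $C^2(\mathbb S)$.

**Step 4: regularity.** Define $\psi(\theta)=\min\{t\ge0:\theta\in K_t\}$ on $\mathbb R^m$. Then $\{\psi\le t\}=K_t$ for $t\ge0$, and $0\le\psi(\theta)\le\|\theta\|^2$.

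To prove strict convexity, let $\theta\ne\theta'$, $t=\psi(\theta)$ and $t'=\psi(\theta')$. For $u\in(0,1)$, put $\bar\theta=u\theta+(1-u)\theta'$ and $\bar t=ut+(1-u)t'>0$. For every $\nu\in\mathbb S$,
$$\nu^T\bar\theta\le uh_t(\nu)+(1-u)h_{t'}(\nu)\le h_{\bar t}(\nu).$$
If $t\ne t'$, the second inequality is strict. If $t=t'$, the first is strict, because $h_t$ is differentiable and so $K_t$ has only one support point in each direction. Compactness of $\mathbb S$ and joint continuity of $h$ give $\psi(\bar\theta)<\bar t$.

To prove differentiability, let $t=\psi(\theta)>0$, and let $z$ be a subgradient of $\psi$ at $\theta$. Then $z\neq0$, and $\nu=z/\|z\|$ is an outer normal of $K_t$ at $\theta$. This normal is unique, because $K_t$ has a ball as a summand. Apply the subgradient inequality at the support point of $K_{t'}$ in the direction $\nu$. It gives
$$t'\ge t+\|z\|\,\big(h_{t'}(\nu)-h_t(\nu)\big)\quad\text{for all }t'>0 .$$
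Equality holds at $t'=t$, so $\|z\|\,\partial_th_t(\nu)=1$. The subgradient is therefore unique, and $\psi$ is differentiable at $\theta$. At the origin, differentiability follows from $0\le\psi\le\|\theta\|^2$. A differentiable convex function is continuously differentiable.

This computation also shows that the Lagrange multiplier in the direction $\nu$ is $\partial_th_t(\nu)$. The support point is $\nabla h_t(\nu)$. By Step 3, both are locally Lipschitz in $t>0$, uniformly in $\nu$. The location model defined by $\psi$ is therefore regular.

**Step 5: the risk.** For $1\le i\le J_n$, the interval $I_i=[2^{-i},2^{1-i}]$ has length $2^{-i}\ge n^{-1/2}$. On this interval $g_i'\ge2^i/9$. Every term of the first series for $h_t$ is nondecreasing in $t$. So (D.3) gives
$$d_r(K_t,K_{t'})\ge c\,2^ia_i\,|t-t'|\qquad\text{for }t,t'\in I_i. \tag{D.4}$$
Apply Lemma A.2 on $I_i$ with $\gamma=1/4$. It shows that $I_i$ contributes at least $ca_i/\sqrt n$ to the integrated risk. The intervals have disjoint interiors, so
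$$\mathcal R_n(\hat K_n)\ge\frac c{\sqrt n}\sum_{i\le J_n}a_i\ge c\,\frac{J_na_{J_n}}{\sqrt n}.\qquad\square$$

## E Proofs of the Corollaries

**Proof of Corollary 5.1.** Here $\alpha=2/(m+1)$ and $1-\alpha=(m-1)/(m+1)$.

For (i), apply Theorem 5.2 with $a_j=J_n^{-\alpha}$ for $j\le J_n$ and $a_j=0$ otherwise.

For (ii), suppose first that $b>\alpha$. A constant multiple of $a_j=j^{-\alpha}(\log(j+1))^{-b}$ satisfies (5.1), so Theorem 5.2 supplies the model. Conversely, suppose that the lower bound holds in some model. Apply it to a posterior draw at $n=4^j$. The sequence in Theorem 5.1 is then at least a positive multiple of $j^{-\alpha}(\log j)^{-b}$ for large $j$. By (5.1), this forces $b>\alpha$.

For (iii), the case $m=1$ is the first assertion of Theorem 5.1. For $m=2,3$, monotonicity and (5.1) imply $a_j=o(j^{-\alpha})$, and $1-\alpha\le1/2$. For $m\ge4$ we have $1-\alpha>1/2$, and part (ii) applies. $\square$

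**Proof of Corollary 6.1.** By Jensen's inequality, $E_{\phi_0}\|\hat\phi-\phi_0\|^2\le\sigma^2/n$. So $L\|\hat\phi-\phi_0\|\le s_n$ with probability at least $1-\tau$. Honesty follows from (B.1), applied with centre $\hat\phi$.

Appendix B uses the posterior draw only through its mean squared error. The points $\hat\phi\pm s_ne$ have mean squared error at most $C/n$. So the upper bounds hold for the integrated risks of both $A^-$ and $A^+$, with the same sequence $(a_j)$. The triangle inequality completes the proof of (i).

For (ii), note that $d_r(A^+,\Theta(t))\le d_r(A^-,A^+)$ whenever $A^-\subset\Theta(t)\subset A^+$. An honest pair therefore satisfies
$$P_t\big(d_r(A^-,A^+)<\Delta\big)\le\tau+P_t\big(d_r(A^+,\Theta(t))<\Delta\big).$$
Under the hypotheses of Lemma A.2 with $\gamma=(1-\tau)/4$, it follows that
$$\int_IE_t\,d_r(A^-,A^+)\,dt\ge(1-\tau)\,\Delta|I|/2 .$$
Use this bound, and this value of $\gamma$, in the last paragraph of Appendix C and in Step 5 of Appendix D. $\square$

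## References

Bolte, J., Daniilidis, A., Ley, O. and Mazet, L. (2010). Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society* 362. arXiv:0802.0826.

Bolte, J., Hochart, A. and Pauwels, E. (2018). Qualification conditions in semialgebraic programming. *SIAM Journal on Optimization* 28.

Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* 195. arXiv:2001.07999.

Chen, X., Christensen, T. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* 86.

Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica* 75.

Cho, J. and Russell, T. (2024). Simple inference on functionals of set-identified parameters defined by linear moments. *Journal of Business & Economic Statistics* 42.

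Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Kaido, H., Molinari, F. and Stoye, J. (2022). Constraint qualifications in partial identification. *Econometric Theory* 38. arXiv:1908.09103.

Kaido, H. and Santos, A. (2014). Asymptotically efficient estimation of models defined by convex moment inequalities. *Econometrica* 82.

Kitagawa, T., Montiel Olea, J. L., Payne, J. and Velez, A. (2020). Posterior distribution of nondifferentiable functions. *Journal of Econometrics* 217.

Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. *Quantitative Economics* 7.

Liao, Y. and Simoni, A. (2013). Semi-parametric Bayesian partially identified models based on support function. arXiv:1212.3267, version of November 2013.

Liao, Y. and Simoni, A. (2019). Bayesian inference for partially identified smooth convex models. *Journal of Econometrics* 211, 338–360.

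Robinson, S. M. (1975). An application of error bounds for convex programming in a linear space. *SIAM Journal on Control* 13.

Spingarn, J. E. and Rockafellar, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research* 4.

Tamer, E. and Walker, C. D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.

Vitale, R. A. (1985). $L_p$ metrics for compact, convex sets. *Journal of Approximation Theory* 45.
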